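# On Approximate Truth of Alternating Dependency Quantified Formulae of Fixed Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study alternating dependency quantified Boolean formulae (ADQBF) when the matrix is evaluated on a random assignment. The value of a formula is the resulting probability under optimal choice of the Skolem functions. A formula has width at most $r$ if its universal variables can be grouped so that every constraint is a union of at most $r$ groups. Let $r\ge1$ be fixed. We show that the value of a formula of length $n$ with $k$ quantifier blocks is preserved, up to any constant expected error, when each group is restricted to $n^{O(k^r)}$ random values. For $k>2r$, we show that $n^{\Omega(k^r)}$ values can be necessary. We then classify the problem of distinguishing value at least $5/8$ from value at most $3/8$ at width $r$. With a fixed number of blocks, it is complete for the corresponding level of the randomized polynomial hierarchy of promise problems. With $(\log n)^d$ blocks, for a fixed integer $d\geq 1$, it is complete for alternating time $2^{O((\log n)^{dr+1})}$ with $O((\log n)^d)$ alternations. With no bound on the number of blocks, it is $\mathbf{AEXPTIME}(\mathrm{poly})$-complete, even if there is only one nonempty constraint.

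## 1 Introduction

One bad assignment out of exponentially many makes a dependency quantified Boolean formula (DQBF) false. The $\mathbf{NEXPTIME}$-hardness of DQBF [20] uses this fact freely. So does the work of Hannula, Kontinen, Lück and Virtema [11], who added universal quantification of Skolem functions. They proved that the resulting formalism, ADQBF, is complete for $\mathbf{AEXPTIME}(\mathrm{poly})$ and has fragments complete for levels of the exponential hierarchy. Their reductions compare functions on the exponentially rare assignments in which two tuples of variables coincide. It is therefore natural to ask how much power function quantifiers retain when rare assignments no longer matter.

We answer this question for formulae of any fixed *width* $r$, a notion that covers all formulae with boundedly many distinct constraints. Exact truth is exponentially hard already at width one (Section 2). For approximate truth, $k$ quantifier blocks in a formula of length $n$ turn out to be worth function tables of size $n^{\Theta(k^r)}$.

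Section 3 proves the upper bound, a sampling theorem which translates the formula into an ordinary quantified Boolean circuit of size $n^{O(k^r)}$ with the same block structure. Section 4 proves the converse. With $r$ groups of variables and $O(rL)$ additional blocks, a formula can bind its players to tables of size $n^{\Omega(L^r)}$ and check single entries with a constant gap. Section 5 derives the complexity classification. With boundedly many blocks, approximation lowers the complexity from the exponential to the polynomial hierarchy. With polynomially many blocks, it does not lower the complexity at all.

For one existential block, the value is a case of dependency stochastic satisfiability [17]. At width one it is essentially the value of a free game. Sampling theorems for free games are due to Aaronson, Impagliazzo and Moshkovitz [1], building on [2, 5, 10], and to Bernasconi et al. [6] for many players. One block with overlapping constraints is close to nondeterministic property testing [18], where Karpinski and Markó [14] gave tower-type bounds for hypergraphs. Carenini and Seth [7] obtained polynomial bounds for the related problem of distance estimation in graphs. These results concern a single optimization, whereas our subject is the dependence on $k$. Even a polynomial loss for each block would give an exponent exponential in $k$.

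Probabilistically checkable versions of alternation were studied in [9, 15]. There the verifier may ask correlated questions of its own choice. In an ADQBF, each function is read once, on a prescribed subset of independent random bits.

We use alternating Turing machines as in [8]. The class $\mathbf{ATIME}(t,a)$ consists of the languages decidable in time $t$ with at most $a$ alternations, and $\mathbf{AEXPTIME}(\mathrm{poly})=\mathbf{ATIME}(2^{n^{O(1)}},n^{O(1)})$. The $k$th existential level of the exponential hierarchy is $\Sigma^{\mathrm E}_k$. A promise problem is in $\mathrm{prBP}\cdot\mathcal C$ if it has a randomized polynomial-time many-one reduction, with error at most $1/3$, to a language in $\mathcal C$. We say that it is in a class of languages if some language of the class separates its positive from its negative instances. Hardness refers to deterministic polynomial-time many-one reductions. Logarithms are binary, and constants in asymptotic notation may depend on $r$.

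## 2 Values of dependency quantified formulae

An *ADQBF instance* [11] is a formula
$$\phi=\forall\bar p\,(Q_1\bar q_1)\cdots(Q_k\bar q_k)\,\theta$$
together with a *constraint* $C_q\subseteq\bar p$ for each variable $q$ of the *blocks* $\bar q_1,\dots,\bar q_k$. The matrix $\theta$ is a propositional formula, and the quantifiers $Q_i$ alternate between $\exists$ and $\mathsf U$. An *interpretation* $F_i$ of block $i$ assigns a function $\{0,1\}^{C_q}\to\{0,1\}$ to each of its variables. For an assignment $z$ to $\bar p$, we write $F_i(z)$ for the tuple of values of these functions.

**Definition 2.1.** Let $\operatorname{opt}_i$ be $\max$ if $Q_i=\exists$ and $\min$ if $Q_i=\mathsf U$. The *value* of $\phi$ is
$$\operatorname{val}(\phi)=\operatorname{opt}_1{}_{F_1}\cdots\operatorname{opt}_k{}_{F_k}\ \Pr_z\bigl[\theta(z,F_1(z),\dots,F_k(z))\bigr],$$
where $z$ is uniform. The promise problem $\mathrm{GAP}$ is to distinguish $\operatorname{val}(\phi)\ge5/8$ from $\operatorname{val}(\phi)\le3/8$.

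Thus two players, Max and Min, take turns publishing function tables, and $z$ is drawn afterwards. An instance is true in the sense of [11] exactly when its value is $1$.

**Definition 2.2.** Two variables of $\bar p$ are in the same *group* if they belong to the same constraints. The *width* of $\phi$ is the largest number of groups contained in one constraint.

An instance with $d$ distinct constraints has width at most $2^{d-1}$. An instance whose constraints are pairwise equal or disjoint has width at most one, however many constraints it has.

Our lower bounds start from second-order propositional logic. A *table sentence* with $k$ blocks and arity $u\geq1$ has the form
$$\psi=Q_1\bar f_1\cdots Q_k\bar f_k\,\forall\bar p\ \theta .$$
Here $Q_i\in\{\exists,\forall\}$, the function symbols range over functions $\{0,1\}^u\to\{0,1\}$, and $\theta$ is a Boolean combination of variables from $\bar p$ and of *applications* $f(\bar p')$ to tuples of such variables. We need the following standard form of the Cook–Levin construction.

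**Lemma 2.3.** *Fix an alternating machine $M$. Let a word $w$ and unary numbers $k,t$ be given, with $|w|+k\le2^t$. Suppose that $M$ halts on $w$ within $2^t$ steps and has at most $k$ phases, of which the first is existential and possibly empty. Then one can compute in polynomial time a table sentence with at most $k+1$ blocks and arity $O(t)$ that is true iff $M$ accepts $w$.*

*Proof.* Block $i\le k$ holds the string of choices made in phase $i$. Given $w$ and these strings, a deterministic one-tape machine finds the outcome in time $2^{O(t)}$. A last, existential block holds its computation table. The variables $\bar p$ address cells and their neighbours, and $\theta$ checks the initial row, the local transition rule and acceptance. Arities are made equal by repeating arguments. ∎

Bounded width does not make exact truth easy.

**Proposition 2.4.** *Truth is $\Sigma^{\mathrm E}_k$-hard for ADQBF instances with at most $k+3$ blocks and only one nonempty constraint.*

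*Proof.* Take a table sentence from Lemma 2.3 and a new tuple $\bar x$ of $u$ universal variables. Replace each $f$ by a variable $q_f$ with constraint $\bar x$, reading $\forall$ as $\mathsf U$. Append the block $\mathsf U\bar p$ and an existential block with a variable $v$ for each application $f(\bar p')$, all with empty constraints. In the matrix, replace each application by its variable $v$ and add the conjunct $(\bar x=\bar p')\to(v\leftrightarrow q_f)$. This preserves truth. ∎

## 3 Sampling under alternation

Our argument turns a game into signed averages of games of smaller width. We therefore work with a class of expressions that is closed under such averages.

### 3.1 Terms and grids

A *frame* consists of a finite product $\Omega$ of sets $\{0,1\}^{n_j}$ with $n_j\geq1$, again called *groups*, and of $m$ Boolean function symbols distributed over $k\ge1$ possibly empty blocks. Each symbol has a set of groups as its constraint. The *width* is the largest cardinality of a constraint. The frame has *size at most $N$* if $N\ge\max\{2,k,m,\sum_jn_j\}$.

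**Definition 3.1.** A *term of stage $k$* is an expression
$$T(F_1,\dots,F_k)=\mathbb E_{z\in\Omega}\ \theta(z,F_1(z),\dots,F_k(z)),$$
where $\theta\colon\Omega\times\{0,1\}^m\to[-1,1]$ is arbitrary. For $0\le i<k$, a *term of stage $i$* is a finite sum
$$T(F_1,\dots,F_i)=\sum_\nu\lambda_\nu\max_{F_{i+1}}T_\nu(F_1,\dots,F_{i+1}),\qquad\sum_\nu|\lambda_\nu|=1,\tag{1}$$
where the $T_\nu$ are terms of stage $i+1$.

A term of stage $0$ denotes a number. Since $\min T=-\max(-T)$, the value of an ADQBF instance is such a term.

A *grid of level $\ell$* is a product $G=\prod_jG_j\subseteq\Omega$ of the following form. If $n_j\le\ell$, then $G_j$ is the whole group. Otherwise $G_j$ contains exactly one string with each prefix of length $\ell$. In a *random grid*, all suffixes are chosen uniformly and independently. We write $T|G$ for the expression $T$ with $\Omega$ replaced by $G$, and use $\operatorname{val}(\phi|G)$ in the same way. After identifying the strings of $G_j$ with their prefixes, $T|G$ is a term over a frame of the same width and no larger size.

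**Theorem 3.2.** *For every $r\ge0$ there is a constant $c_r$ with the following property. Let $T$ be a term of stage $0$ over a frame with $k$ blocks, width at most $r$ and size at most $N$. Let $0<\varepsilon\le1$, and let $G$ be a random grid of level $\ell\ge c_rk^r\log(N/\varepsilon)$. Then*
$$\mathbb E_G\,\bigl|\,T-(T|G)\,\bigr|\le\varepsilon .$$

We use the usual consequence of Hoeffding's inequality [12] for finite maxima. For independent, not necessarily identically distributed random variables $\xi_1,\dots,\xi_s$, put
$$\operatorname{dev}(t)=\Bigl|\frac1s\sum_{l=1}^s\bigl(t(\xi_l)-\mathbb E\,t(\xi_l)\bigr)\Bigr|.$$
If $\mathcal N$ is a set of at most $2^b$ functions with values in $[-1,1]$, where $b\ge1$, then
$$\mathbb E\max_{t\in\mathcal N}\operatorname{dev}(t)\le\sqrt{2\ln(2|\mathcal N|)/s}\le2\sqrt{b/s}.\tag{2}$$

### 3.2 Restricting one group

In this subsection let $r\ge1$, and assume Theorem 3.2 for $r-1$. Fix a frame with $k$ blocks, width at most $r$ and size at most $N$. Write $\Omega=X\times Y$, where $X$ is one group. Call a symbol *local* if its constraint contains $X$, and *global* otherwise.

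Fixing $x\in X$ turns each local symbol into a symbol over $Y$ that depends on at most $r-1$ groups. Let $\mathcal A_i$ be the set of interpretations over $Y$ of the local symbols of block $i$. An interpretation of block $i$ then consists of a map $a_i\colon X\to\mathcal A_i$ and an interpretation $g_i$ of its global symbols. Put
$$\Xi_i=X\times\mathcal A_1\times\dots\times\mathcal A_i .$$
For a function $t$ on $\Xi_{i+1}$, define $Mt$ on $\Xi_i$ by $Mt(\xi)=\max_{a\in\mathcal A_{i+1}}t(\xi,a)$. For a set $\mathcal S$ of functions, let $\operatorname{aconv}\mathcal S$ be the convex hull of $\mathcal S\cup-\mathcal S$.

To each term $T$ of stage $i$ we attach a set $T^*$ of *tests* $\Xi_i\to[-1,1]$. At stage $k$, let
$$T^*=\operatorname{aconv}\{t_g\}_g,\qquad t_g(x,a)=\mathbb E_{y\in Y}\,\theta(x,y,a(y),g(y)),$$
where $g$ ranges over the interpretations of the global symbols of all blocks. For $T$ as in (1), let $T^*$ be the Minkowski sum
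$$T^*=\sum_\nu|\lambda_\nu|\operatorname{aconv}\{Mt:t\in T_\nu^*\}.$$
By induction, $T^*$ is compact, convex and closed under negation.

Fix $0<\delta\le1$ and set
$$\ell'=\lceil c_{r-1}k^{r-1}\log(N/\delta)\rceil,\quad A=2N2^{r\ell'},\quad\tau=\lceil4A/\delta^2\rceil,\quad s_0=(2\tau)^{k+2},\quad\eta=(2k+5)\delta .$$

The first lemma shows that $s_0$ points suffice to estimate all tests at once. It uses an auxiliary sample to make a union bound possible, as in [1, 10], and Maurey's method of sparsifying convex combinations [21].

**Lemma 3.3.** *Let $T$ be a term of stage $i$, and let $\xi_1,\dots,\xi_s$ be independent random elements of $\Xi_i$, where $s\ge s_0$. Then $\mathbb E\max_{t\in T^*}\operatorname{dev}(t)\le\eta$.*

*Proof.* We first replace $Y$ by a random grid $H\subseteq Y$ of level $\ell'$. For each $t\in T^*$, fix an expression that builds $t$ from the functions $t_g$ according to the definition of $T^*$. Evaluating this expression over $H$, with every $g$ restricted to $H$, gives a test $t^H\in(T|X\times H)^*$. Let $\xi^H$ denote the restriction of $\xi\in\Xi_i$ to $H$.

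For fixed $t$ and $\xi=(x,a_1,\dots,a_i)$, the expression for $t(\xi)$ is a term of stage $0$ over $Y$. Its symbols are the local symbols of blocks $i+1,\dots,k$, and its earlier blocks are empty. The objects $x,a_1,\dots,a_i$ and all the interpretations $g$ are fixed, so they are absorbed into the functions $\theta$ at the bottom. This term has width at most $r-1$, and its restriction to $H$ is $t^H(\xi^H)$. The induction hypothesis gives
$$|t(\xi)-\mathbb E_H\,t^H(\xi^H)|\le\delta\qquad\text{for all }t\text{ and }\xi .$$
Hence $\operatorname{dev}(t)\le2\delta+\mathbb E_H\operatorname{dev}(t^H)$, where the last deviation refers to $\xi_1^H,\dots,\xi_s^H$. It therefore suffices to prove the bound $(2k+3)\delta$ when $Y$ is a fixed grid of level $\ell'$. In that case every $\Xi_i$ has at most $2^A$ elements, and there are at most $2^A$ interpretations $g$.

We claim that for each term $T$ of stage $i$ there is a random set $\mathcal N$ of functions $\Xi_i\to[-1,1]$ such that
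$$\log|\mathcal N|\le A(2\tau)^{k-i+1}\quad\text{and}\quad\mathbb E_{\mathcal N}\operatorname{dist}(t,\mathcal N)\le(k-i+1)\delta\ \text{ for every }t\in T^*.\tag{3}$$
Distances are taken in the maximum norm. Note first that the average of $\tau$ independent copies of a random function $\Xi_i\to[-1,1]$ has expected distance at most $2\sqrt{A/\tau}\le\delta$ from its mean. This is (2), applied to the evaluations at the points of $\Xi_i$.

At stage $k$, let $\mathcal N$ consist of all averages of $\tau$ functions $\pm t_g$. Then $\log|\mathcal N|\le\tau(A+1)\le2\tau A$, and the distance bound follows from the preceding observation.

Now let $T$ be as in (1). Draw $\nu_1,\dots,\nu_\tau$ independently with probabilities $|\lambda_\nu|$, and draw a set $\mathcal N_l$ for each term $T_{\nu_l}$. Put
$$\mathcal N=\Bigl\{\frac1\tau\sum_{l=1}^\tau\sigma_l\,Mu_l:\ \sigma_l\in\{-1,1\},\ u_l\in\mathcal N_l\Bigr\}.$$
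The size bound holds because $\log|\mathcal N|\le\sum_l(1+\log|\mathcal N_l|)$. Write a given $t\in T^*$ as
$$t=\sum_{\nu,\mu}|\lambda_\nu|\,\beta_{\nu\mu}\,Mt_{\nu\mu},\qquad t_{\nu\mu}\in T_\nu^*,\quad\sum_\mu|\beta_{\nu\mu}|=1.$$
Given $\nu_l$, draw $\mu_l$ with probability $|\beta_{\nu_l\mu_l}|$, independently of $\mathcal N_l$, and let $\sigma_l$ be the sign of this coefficient. The average of the functions $\sigma_lMt_{\nu_l\mu_l}$ has expected distance at most $\delta$ from $t$. Replace each $t_{\nu_l\mu_l}$ by a nearest element of $\mathcal N_l$. Since $M$ does not increase distances, this costs at most $(k-i)\delta$ in expectation. This proves (3).

Finally, choose $\mathcal N$ independently of the $\xi_l$. For every $t\in T^*$,
$$\operatorname{dev}(t)\le\mathbb E_{\mathcal N}\Bigl[2\operatorname{dist}(t,\mathcal N)+\max_{u\in\mathcal N}\operatorname{dev}(u)\Bigr]\le2(k+1)\delta+\mathbb E_{\mathcal N}\max_{u\in\mathcal N}\operatorname{dev}(u).$$
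The right-hand side does not depend on $t$. By (2) and the choice of $s_0$, its last summand has expectation at most $\delta$. ∎

The second lemma shows that the tests control the whole game. Its use of the minimax theorem follows the proof of the dense model theorem in [22]. For $S\subseteq X$, write $T_S$ for $T$ evaluated over $S\times Y$. For a distribution $P$, write $Pt$ for the expectation of $t$.

**Lemma 3.4.** *Let $S,S'\subseteq X$ have at least $s_0$ elements each, and let $T$ be a term of stage $i$. Let $a$ and $a'$ map $S$ and $S'$, respectively, to $\mathcal A_1\times\dots\times\mathcal A_i$, and let $P,P'$ be the uniform distributions on their graphs. For every interpretation $g$ of the global symbols of the first $i$ blocks,*
$$|T_S(a,g)-T_{S'}(a',g)|\le\max_{t\in T^*}(Pt-P't)+(k-i)\eta .$$

*Proof.* We use downward induction on $i$. For $i=k$, the two values are $Pt_g$ and $P't_g$, and $\pm t_g\in T^*$.

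Let $T$ be as in (1), fix $\nu$, and put $d_\nu=\max_{t\in T_\nu^*}|P(Mt)-P'(Mt)|$. Choose a move $(a_{i+1},g_{i+1})$ that maximizes $T_\nu$ over $S$, and let $R$ be the uniform distribution on the graph of $(a,a_{i+1})$. Let $R'$ range over the distributions on $\Xi_{i+1}$ whose marginal on $\Xi_i$ is $P'$. By the minimax theorem,
$$\min_{R'}\max_{t\in T_\nu^*}(Rt-R't)=\max_{t\in T_\nu^*}\bigl(Rt-P'(Mt)\bigr)\le d_\nu,$$
where the inequality holds because $Rt\le P(Mt)$.

Take a minimizing $R'$. Independently for each $x\in S'$, draw $a'_{i+1}(x)$ from $R'$ conditioned on $(x,a'(x))$. Let $R''$ be the uniform distribution on the graph of $(a',a'_{i+1})$. By Lemma 3.3, some outcome satisfies $|R't-R''t|\le\eta$ for all $t\in T_\nu^*$. For this outcome, the induction hypothesis shows that the move $(a'_{i+1},g_{i+1})$ over $S'$ achieves the maximum over $S$ up to $d_\nu+(k-i)\eta$.

By symmetry, the two maxima differ by at most this amount. Multiply by $|\lambda_\nu|$ and sum over $\nu$. The claim follows, since $\sum_\nu|\lambda_\nu|d_\nu=\max_{t\in T^*}(Pt-P't)$. ∎

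### 3.3 Translation into ordinary quantification

*Proof of Theorem 3.2.* We use induction on $r$. There are at most $N$ groups, and we restrict them one after another. It suffices to show that, in any frame satisfying the hypotheses, replacing one group $X$ of length greater than $\ell$ by its random subset $S$ changes the value by at most $\varepsilon/N$ in expectation. The elements $\xi_1,\dots,\xi_{2^\ell}$ of $S$ are independent, and the average of their distributions is uniform on $X$.

Let $r=0$, so that all symbols are constants. For a term $T$ of any stage, let $\Delta(T)$ be the largest difference between $T_X$ and $T_S$ over all arguments. At stage $k$, inequality (2) gives $\mathbb E\,\Delta(T)\le2\sqrt{N/2^\ell}$. For $T$ as in (1), we have $\Delta(T)\le\sum_\nu|\lambda_\nu|\Delta(T_\nu)$. Thus the same bound holds at stage $0$, and it is at most $\varepsilon/N$ for a suitable $c_0$.

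Let $r\ge1$, and take $\delta=\varepsilon/(14N^3)$ in Section 3.2. Then
$$\log s_0=(k+2)\log(2\tau)=O\bigl(k^r\log(N/\varepsilon)\bigr),$$
so $2^\ell\ge s_0$ for a suitable $c_r$. Lemmas 3.4 and 3.3, both at stage $0$, give
$$\mathbb E\,|T_X-T_S|\le\eta+k\eta\le14k^2\delta\le\varepsilon/N .\qquad∎$$

**Corollary 3.5.** *Fix $r$. Given a GAP instance of length $n$ with width at most $r$ and $k$ blocks, a randomized algorithm computes in time $n^{O(k^r)}$ a quantified Boolean circuit with the same sequence of $k$ block quantifiers, reading $\mathsf U$ as $\forall$. With probability at least $2/3$, the circuit is true iff the instance is positive.*

*Proof.* Choose a random grid $G$ as in Theorem 3.2 with $\varepsilon=1/48$. On $G$, all Skolem functions together are described by at most $b=n2^{r\ell}$ bits. Draw $\lceil4b/\varepsilon^2\rceil$ independent uniform points of $G$. Let $V$ be the value obtained when the probability of $\theta$ is replaced by its frequency on these points. By (2), applied to all choices of the table bits, $\mathbb E|V-\operatorname{val}(\phi|G)|\le\varepsilon$. Markov's inequality now gives $\Pr[|V-\operatorname{val}(\phi)|\ge1/8]\le16\varepsilon=1/3$. The output quantifies the table bits block by block and states that the frequency is at least $1/2$. ∎

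## 4 Committing to functions by alternation

We now show that a player can be bound to a large table although only one random entry of it is ever read. The construction uses low-degree extensions [4] and fixes variables round by round, as in the sum-check protocol [19]. Interaction is also used to reduce the number of queries in [13], and the recursion is a form of proof composition [3]. We need no low-degree test, and the analysis below is self-contained.

### 4.1 The opening protocol

Fix integers $D,L\ge1$ and a finite field $\mathbb F$ of characteristic two with $|\mathbb F|>D$. Let $\mathcal P_h$ be the space of polynomials over $\mathbb F$ in $L^h$ variables with degree at most $D$ in each variable. Its dimension is $(D+1)^{L^h}$.

At level $h$ there are *coins* $x^1,\dots,x^h$, where $x^j\in\mathbb F^{L^j}$. There are also $hL$ *challenges*: first $\rho_1,\dots,\rho_L\in\mathbb F^{L^{h-1}}$, and then the challenges of level $h-1$. Level $0$ has neither. The *commitment* to $f\in\mathcal P_h$ is
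$$\operatorname{com}_0(f)=f\ \text{ (its coefficient vector)},\qquad\operatorname{com}_h(f)=f(x^h)\ \text{ for }h\ge1 .$$

We define a protocol $\operatorname{Open}_h(g,c,v)$, meant to show that the polynomial with commitment $g$ has value $v$ at the point $c\in\mathbb F^{L^h}$. It consists of *messages* and *equations*. Each message has a *view*, which is a set of coins, and a *time* between $0$ and $hL$. A *strategy* specifies each message of time $j$ as a function of the coins in its view and the first $j$ challenges. The protocol *holds* if all its equations do.

The protocol $\operatorname{Open}_0(g,c,v)$ has no messages and the single equation $g(c)=v$.

Let $h\ge1$. Write $x=x^h$ and $\rho=(\rho_1,\dots,\rho_L)$, and split each point $c\in\mathbb F^{L^h}$ into $L$ pieces $c_j\in\mathbb F^{L^{h-1}}$. The auxiliary protocol $\operatorname{Fold}_h(c,v,w)$ consists of:

- commitments $a_1,\dots,a_L$ of level $h-1$, where the message $a_j$ has time $j-1$ and view $\{x^1,\dots,x^{h-1}\}$;
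- messages $\alpha_1,\dots,\alpha_{L-1}\in\mathbb F$ with time $L$ and empty view, to which we add the notation $\alpha_0=v$ and $\alpha_L=w$;
- for each $j\le L$, fresh copies of $\operatorname{Open}_{h-1}(a_j,c_j,\alpha_{j-1})$ and $\operatorname{Open}_{h-1}(a_j,\rho_j,\alpha_j)$, with all times increased by $L$.

These $2L$ copies share the coins and challenges of level $h-1$. We call them *links*, since each connects two neighbours in the sequence
$$v=\alpha_0,\ a_1,\ \alpha_1,\ a_2,\ \dots,\ a_L,\ \alpha_L=w.\tag{4}$$

Finally, $\operatorname{Open}_h(g,c,v)$ has a message $w\in\mathbb F$ with time $L$ and empty view, and consists of
$$\operatorname{Fold}_h(c,v,w)\quad\text{and}\quad\operatorname{Fold}_h(x,g,w).$$
The coin $x$ is added to the view of every message introduced by the second fold. It is not added to the view of $w$.

All equations are homogeneous and linear in $g$, $v$ and the messages, with coefficients that depend only on the point, the coins and the challenges. The difference of two strategies is again a strategy. We may therefore subtract two successful runs that have the same point, coins and challenges.

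**Lemma 4.1.** *For every $f\in\mathcal P_h$ and every $c$, there is a strategy under which $\operatorname{Open}_h(\operatorname{com}_h(f),c,f(c))$ holds for all coins and challenges.*

*Proof.* This is clear for $h=0$. For $h\ge1$ put $w=f(\rho)$. In the first fold, let
$$f_j=f(\rho_1,\dots,\rho_{j-1},\,\cdot\,,c_{j+1},\dots,c_L),\qquad a_j=\operatorname{com}_{h-1}(f_j),\qquad\alpha_j=f_j(\rho_j).$$
Then $f_j(c_j)=\alpha_{j-1}$. The induction hypothesis gives strategies for the links. They depend on $\rho$, which their times permit. The second fold is treated in the same way with $x$ in place of $c$, which its views permit. ∎

For soundness, let $\omega_h$ be the tuple of all coins and challenges of level $h$, chosen uniformly. Put $\eta_0=D/|\mathbb F|$ and $\eta_h=\min\{1,6L^2\eta_{h-1}^{1/4}\}$.

**Lemma 4.2.** *The following statements hold for every $h\ge0$.*

*$(\mathrm F_h)$ For every point $c$, every strategy, and all functions $g,v$ of $\omega_h$,*
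$$\Pr[\operatorname{Open}_h(g,c,v),\ g=0,\ v\ne0]\le\eta_h .$$

*$(\mathrm B_h)$ Let $c$ be uniform and independent of $\omega_h$. Let the strategy depend on $c$, let $v$ be a function of $(c,\omega_h)$, and let $g$ be a function of $\omega_h$ alone. Then*
$$\Pr[\operatorname{Open}_h(g,c,v),\ g\ne0,\ v=0]\le\eta_h .$$

*Proof.* For $h=0$, the first event is impossible. The second bound holds because a nonzero polynomial of degree at most $D$ has at most $D$ roots.

Let $h\ge1$, and put $\eta=\eta_{h-1}$ and $\beta=3L^2\sqrt\eta$. We will use the following form of the Cauchy–Schwarz inequality. If an event $E$ depends on independent variables, and $\tilde E$ is obtained by replacing one of them with an independent copy, then
$$\Pr[E]^2\le\Pr[E\cap\tilde E].\tag{5}$$
We first study a single fold, whose randomness is $(\rho,\omega_{h-1})$.

*Claim 1. Fix $c$ and a strategy, and let $v,w$ be functions of $(\rho,\omega_{h-1})$. For each link, the probability that it holds while its left end in (4) is nonzero and its right end is zero is at most $\eta$. Consequently*
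$$\Pr[\operatorname{Fold}_h(c,v,w),\ v\ne0,\ w=0]\le2L\eta\le\beta .$$

For the link between $\alpha_{j-1}$ and $a_j$, fix $\rho$ and apply $(\mathrm F_{h-1})$. For the link between $a_j$ and $\alpha_j$, fix all $\rho_i$ with $i\ne j$. Since $a_j$ does not depend on $\rho_j$, we can apply $(\mathrm B_{h-1})$ with the random point $\rho_j$. This proves Claim 1.

*Claim 2. Let $c$ be uniform. Let the strategy and $v$ depend on $c$ as well, but let $w$ be a function of $(\rho,\omega_{h-1})$ alone. Then*
$$\Pr[\operatorname{Fold}_h(c,v,w),\ v=0,\ w\ne0]\le\beta .$$

On this event there is a $j$ with $\alpha_{j-1}=0$ and $\alpha_j\ne0$. For a given $j$, the case $a_j=0$ has probability at most $\eta$, by $(\mathrm F_{h-1})$ with $c$ and $\rho$ fixed. It remains to bound the event $E_j$ that the fold holds, $\alpha_{j-1}=0$ and $a_j\ne0$.

Make a second run in which only $c_j$ is replaced by an independent copy $\tilde c_j$, and mark its messages by tildes. On $E_j\cap\tilde E_j$ there are two cases.

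- Suppose $a_j\ne\tilde a_j$. The links to the right of $a_j$ use the same points in both runs, so they hold for the difference of the runs. This difference starts with $a_j-\tilde a_j\ne0$ and ends with $w-w=0$. By Claim 1, applied to these links with $c$ and $\tilde c_j$ fixed, this has probability at most $(2L-1)\eta$.
- Suppose $a_j=\tilde a_j$. Then $\operatorname{Open}_{h-1}(\tilde a_j,c_j,0)$ holds with $\tilde a_j\ne0$. Fix $\rho$, $\tilde c_j$ and all $c_i$ with $i\ne j$. Since $\tilde a_j$ does not depend on $c_j$, statement $(\mathrm B_{h-1})$ bounds the probability by $\eta$.

By (5), $\Pr[E_j]\le\sqrt{2L\eta}$. Summing over $j$ gives the bound $L(\eta+\sqrt{2L\eta})\le\beta$. This proves Claim 2.

We now prove $(\mathrm F_h)$. Suppose that the protocol holds with $g=0$ and $v\ne0$. The case $w=0$ has probability at most $\beta$, by Claim 1 for the first fold with $x$ fixed. The case $w\ne0$ has probability at most $\beta$, by Claim 2 for the second fold, because $w$ does not depend on $x$. The total is at most $2\beta$.

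For $(\mathrm B_h)$, suppose that the protocol holds with $g\ne0$ and $v=0$. The case $w=0$ has probability at most $\beta$, by Claim 1 for the second fold with $c$ and $x$ fixed. Let $E$ be the event that the protocol holds, $v=0$ and $w\ne0$. Make a second run with an independent copy $\tilde c$ of $c$. Both runs have the same $g$. On $E\cap\tilde E$ there are again two cases.

- Suppose $w\ne\tilde w$. Subtracting the second folds shows that $\operatorname{Fold}_h(x,0,w-\tilde w)$ holds. By Claim 2, with $c,\tilde c$ fixed and $x$ as the random point, this has probability at most $\beta$.
- Suppose $w=\tilde w$. Then $\operatorname{Fold}_h(c,0,\tilde w)$ holds, where $\tilde w$ is nonzero and does not depend on $c$. By Claim 2, with $\tilde c$ fixed, this has probability at most $\beta$.

By (5), the total is at most $\beta+\sqrt{2\beta}$. Both this number and $2\beta$ are at most $6L^2\eta^{1/4}$. ∎

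Fix $r\ge1$. The recursion gives $\eta_r\le36L^4(D/|\mathbb F|)^{1/4^r}$. From now on we choose $\mathbb F$ so that $\eta_r<1/5$ and $|\mathbb F|=(2DL)^{O(1)}$. Such a field, and a circuit checking $\operatorname{Open}_r$, can be constructed in time $(2DL)^{O(1)}$.

Let $g$ be any $\mathbb F$-valued function of $x^r$. We say that $g$ *opens to $v$ at $c$* if there is a strategy such that, for every sequence of challenges, $\operatorname{Open}_r(g,c,v)$ holds with probability greater than $3/5$ over the coins.

**Corollary 4.3.** *No function $g$ opens to both $0$ and $1$ at the same point.*

*Proof.* Otherwise the difference of the two strategies would satisfy $\operatorname{Open}_r(0,c,1)$ with probability greater than $1/5$, contrary to $(\mathrm F_r)$. ∎

### 4.2 Creating a gap

An opening by either player can be written into an ADQBF prefix. The bits of the coins are universal variables. A message is a tuple of variables of the opening player, with its view as their constraint. A challenge is a tuple of variables of the opponent, with empty constraint. Ordered by time, they occupy at most $2rL+1$ blocks. The strategies of the opening player in this part of the game are the strategies defined above.

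To use the output of a circuit in the matrix, we add a final existential block of *gate variables*, each depending on all coins, and conjoin their defining equations. Max can do no better than to set them correctly. Every constraint is a union of some of $x^1,\dots,x^r$, so the width is at most $r$.

**Theorem 4.4.** *Fix $r\ge1$. Given $L\ge1$ and a table sentence $\psi$ with $k$ blocks and arity $u$, one can compute, in time polynomial in $|\psi|$, $L$ and $2^{u/L^r}$, an ADQBF instance $\phi$ of width at most $r$ with at most $k+4rL+4$ blocks such that*
$$\psi\text{ true}\ \Rightarrow\ \operatorname{val}(\phi)\ge\tfrac58,\qquad\psi\text{ false}\ \Rightarrow\ \operatorname{val}(\phi)\le\tfrac38 .$$
*For $r=1$, the instance has only one nonempty constraint.*

*Proof.* Let $D+1=2^{\lceil u/L^r\rceil}$, and take a set $I\subseteq\mathbb F$ of $D+1$ elements. Padding a string and cutting it into $L^r$ pieces gives an injection $\iota\colon\{0,1\}^u\to I^{L^r}$. By interpolation, every $f\colon\{0,1\}^u\to\{0,1\}$ has an extension $\hat f\in\mathcal P_r$ with $\hat f\circ\iota=f$.

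Let Max own the existential function symbols of $\psi$, and Min the universal ones. The universal variables of $\phi$ are the coins and three further bits, which belong to no constraint. The prefix describes the following moves.

1. In the order prescribed by $\psi$, the owner of each symbol $f$ chooses an $\mathbb F$-valued function $g_f$ of $x^r$.
2. Min chooses values for $\bar p$, with empty constraints.
3. For each application $f(\bar p')$ of a symbol owned by Max, Max chooses a bit $v$ with empty constraint and runs $\operatorname{Open}_r(g_f,\iota(\bar p'),v)$. These openings run in parallel, with separate messages and challenges.
4. Min does the same for the applications of the remaining symbols.
5. Max chooses the gate variables.

This takes at most $k+1+2(2rL+1)+1$ blocks. Let $\theta'$ be the matrix of $\psi$ with each application replaced by its bit $v$. Using the three extra bits, we let the matrix of $\phi$ hold with the following probability, given the coins and correct gate values:
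$$\begin{cases}0&\text{if an opening of Max fails,}\\1&\text{if those of Max hold and one of Min fails,}\\5/8&\text{if all openings hold and }\theta'\text{ is true,}\\3/8&\text{if all openings hold and }\theta'\text{ is false.}\end{cases}$$

The player who wins $\psi$ simulates a winning strategy for it. When that strategy chooses a function $f$, the player chooses $g_f=\hat f(x^r)$. The player later states the true values of $f$ and opens them by Lemma 4.1, so these openings always hold. When the opponent chooses $g_f$, the player regards this as the function
$$f(s)=1\iff g_f\text{ opens to }1\text{ at }\iota(s).$$
If the winner is Min, the simulated strategy also supplies $\bar p$.

Suppose that the opponent states a bit $v\ne f(\bar p')$. By the definition of $f$ and Corollary 4.3, $g_f$ does not open to $v$ at $\iota(\bar p')$. The opening is a finite game of perfect information, so the winner can choose its challenges in such a way that it holds with probability at most $3/5$. The matrix then holds with probability at least $1-\frac35\cdot\frac58=\frac58$ if the winner is Max, and at most $\frac35\cdot\frac58=\frac38$ if the winner is Min.

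Otherwise all stated bits agree with the simulated play. If the winner is Max, then $\theta'$ is true and only the probabilities $1$ and $5/8$ occur. If the winner is Min, then $\theta'$ is false and only $0$ and $3/8$ occur. ∎

The same protocol shows, without any complexity assumption, that the order $k^r$ in Theorem 3.2 is optimal.

**Theorem 4.5.** *For every $r\ge1$ there is a constant $\gamma_r>0$ with the following property. For every $k>2r$ there are arbitrarily long instances $\phi$, of width at most $r$ and with at most $k$ blocks, such that $\operatorname{val}(\phi)<1/5$, while $\operatorname{val}(\phi|G)=1$ for every grid $G$ of level $\ell\le\gamma_rk^r\log|\phi|$.*

*Proof.* Let $L=\lfloor(k-1)/(2r)\rfloor$, so that $L\ge k/(4r)$, and take any $D\ge L$. In $\phi$, Max chooses a point $c$ with empty constraint and runs $\operatorname{Open}_r(0,c,1)$. The matrix states that the protocol holds. The point joins the first block and the gate variables join the last, so there are at most $2rL+1\le k$ blocks. Moreover $D\le|\phi|\le(D+1)^{O(1)}$.

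Against random challenges, every strategy of Max succeeds with probability at most $\eta_r$, by $(\mathrm F_r)$. Hence $\operatorname{val}(\phi)<1/5$.

On a grid of level $\ell$, the coin $x^r$ takes at most $2^\ell$ values. For sufficiently small $\gamma_r$, we have $2^\ell<(D+1)^{L^r}=\dim\mathcal P_r$. Some nonzero $f\in\mathcal P_r$ therefore vanishes at all these values. Since $D<|\mathbb F|$, there is a point $c$ with $f(c)\ne0$, and after scaling $f(c)=1$. On the grid, $\operatorname{com}_r(f)=0$, so the strategy of Lemma 4.1 always succeeds. ∎

## 5 Complexity of approximate truth

Let $\mathrm{GAP}_r$ be the restriction of GAP to instances of width at most $r$. In the bounds on the number of blocks below, $n$ is the length of the instance.

**Theorem 5.1.** *Fix $r\ge1$.*

1. *For every fixed $k\ge1$, $\mathrm{GAP}_r$ with $k$ blocks is complete for $\mathrm{prBP}\cdot\Sigma^{\mathrm P}_k$ if the first quantifier is $\exists$, and for $\mathrm{prBP}\cdot\Pi^{\mathrm P}_k$ if it is $\mathsf U$.*
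2. *For every fixed integer $d\ge1$, $\mathrm{GAP}_r$ with at most $(\log n)^d$ blocks is complete for*
$$\mathbf{ATIME}\bigl(2^{O((\log n)^{dr+1})},\,O((\log n)^d)\bigr).$$
3. *$\mathrm{GAP}_r$ is $\mathbf{AEXPTIME}(\mathrm{poly})$-complete. For every fixed $\gamma>0$, it remains so with at most $n^\gamma$ blocks and only one nonempty constraint.*
4. *With $n^{o(1)}$ blocks, $\mathrm{GAP}_r$ is not $\mathbf{AEXPTIME}(\mathrm{poly})$-hard.*

*Proof.* (1) Membership is Corollary 3.5. For hardness, let $\bar p$ be the random bits of a reduction to a language in $\Sigma^{\mathrm P}_k$ or $\Pi^{\mathrm P}_k$. For a given input, the Cook–Levin theorem expresses acceptance by a quantified Boolean formula with $k$ blocks and free variables $\bar p$. Read $\forall$ as $\mathsf U$, and give every quantified variable the constraint $\bar p$. The resulting instance has width one. Its players optimize separately for each assignment to $\bar p$, so its value is the acceptance probability.

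(2) Apply Corollary 3.5 to an instance with $k$ blocks, and take the majority of independent repetitions to reduce the error. Since majority is monotone and the repetitions have disjoint variables, their prefixes can be merged block by block. Lautemann's argument [16] then replaces the random choice by an existential choice of shifts, a universal choice of a string, and an existential choice of a shift under which that string is accepted. Thus the instance is decided
$$\text{in alternating time }n^{O(k^r)}\text{ with }k+O(1)\text{ alternations.}\tag{6}$$
This gives membership.

For hardness, take a language in the stated class and a word of length $n$. Lemma 2.3 gives a table sentence of polynomial length with $O((\log n)^d)$ blocks and arity $u=O((\log n)^{dr+1})$. Apply Theorem 4.4 with $L=\lceil\log n\rceil^d$. Then $u/L^r=O(\log n)$, so the construction takes polynomial time. Its output has at most $C(\log n)^d$ blocks for some constant $C\ge1$. Padding the matrix to length at least $n^C$ puts it within the required bound.

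(3) For membership, choose the complete tables alternately and count the satisfying assignments. For hardness, combine Lemma 2.3 with Theorem 4.4 at width one, taking $L=u$. Padding gives the bound $n^\gamma$.

(4) Otherwise (6) would place every language of $\mathbf{AEXPTIME}(\mathrm{poly})$ in $\mathbf{ATIME}(2^{n^{o(1)}},n^{o(1)})$. But a machine with exponential time and polynomially many alternations can diagonalize against all machines clocked to $2^n$ steps and $n$ alternations, by simulating their duals. ∎

Exact truth is unaffected by replacing a final $\mathsf U$-block with ordinary universal quantifiers, which lowers its level in the hierarchy [11]. In part (1), by contrast, the final block counts whichever player owns it.

## 6 Summary

We determined how much of the power of alternating function quantification survives approximation at fixed width $r$. A random sample of $n^{O(k^r)}$ values per group preserves the value of a game with $k$ blocks up to a small constant expected error (Theorem 3.2), and this order is optimal for $k>2r$ (Theorem 4.5). Alternation can enforce a constant gap on tables of the corresponding size (Theorem 4.4). Figure 1 collects the resulting completeness statements.

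| Number of blocks | $\mathrm{GAP}_r$ is complete for |
|---|---|
| fixed $k$, starting with $\exists$ | $\mathrm{prBP}\cdot\Sigma_k^{\mathrm P}$ |
| fixed $k$, starting with $\mathsf U$ | $\mathrm{prBP}\cdot\Pi_k^{\mathrm P}$ |
| at most $(\log n)^d$ | $\mathbf{ATIME}(2^{O((\log n)^{dr+1})},O((\log n)^d))$ |
| at most $n^\gamma$, or unrestricted | $\mathbf{AEXPTIME}(\mathrm{poly})$ |

*Figure 1: Approximate truth for fixed integers $r,k,d\ge1$ and fixed $\gamma>0$.*

All constants depend on $r$, and we have not determined the trade-off when the width grows with the input.
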